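\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\sgn}{sgn}

\title{Global well-posedness and blow-up for controlled consensus-based optimization}
\author{Claude}
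\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean-field equation of consensus-based optimization (CBO) with a feedback control, introduced by Huang, Herty, Kalise and Kantas. Suppose that the Gibbs weight $e^{-\alpha f}$ is $O(|x|^{-q})$ and that the initial law has a finite moment of order $p\ge0$. Under a mild regularity condition, we prove global existence and uniqueness whenever $p+q>d$. No upper bound on the objective $f$ is needed. The feedback may be any Lipschitz map for isotropic noise, and is subject to a componentwise one-sided growth bound for anisotropic noise. In particular, all initial laws are admissible when $q>d$, and the particle system then converges at rate $N^{-1/2}$. For anisotropic noise the exponent $d$ is sharp: for every $q<d$ and $d\ge2$, the consensus point can blow up in finite time. The same construction shows that the well-posedness theorem originally stated for this model needs an additional hypothesis in dimension $d\ge6$, even with the exact optimal feedback.
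\end{abstract}

\noindent\textbf{Key words.} global optimization, consensus-based optimization, feedback control, McKean--Vlasov equations, blow-up, propagation of chaos

\smallskip
\noindent\textbf{MSC codes.} 60H10, 35Q84, 35B44, 65C35, 90C56

\section{Introduction}
Many problems in science and engineering take the form
\[
\min_{x\in\R^d} f(x),
\]
with a nonconvex objective $f$ that is accessible only through its values. Consensus-based optimization (CBO), proposed in \cite{PTTM}, attacks such problems with a swarm of particles attracted to a weighted average of their positions. For a probability measure $\varrho$ and $\alpha>0$, this average is the \emph{consensus point}
\begin{equation}\label{eq:v}
v_\alpha(\varrho)=\frac{\int x\,\omega(x)\,d\varrho(x)}{\int\omega(x)\,d\varrho(x)},\qquad \omega=e^{-\alpha f}.
\end{equation}
Much of the convergence theory for CBO concerns the limit of infinitely many particles \cite{CCTT,FKRa,FKR}, and presupposes that the limiting equation has a global solution. This paper asks for which objectives and initial laws it does.

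\subsection*{The controlled dynamics and their mean-field equation}
Huang, Herty, Kalise and Kantas \cite{HHKK} accelerate CBO by a feedback $u^*$. It equals, or approximates, $-\epsilon^{-1}DV$, where, for given $\mu,\epsilon>0$,
\begin{equation}\label{eq:value}
V(x)=\inf_u\mathcal J(u,x),\qquad
\mathcal J(u,x)=\int_0^\infty e^{-\mu t}\Big[f\Big(x+\int_0^tu(s)\,ds\Big)+\frac\epsilon2|u(t)|^2\Big]dt .
\end{equation}
With parameters $\lambda,\beta,\sigma>0$, independent Brownian motions $W^i$, and $\rho^N_t=N^{-1}\sum_i\delta_{X^i_t}$, the particles solve
\begin{equation}\label{eq:particles}
dX^i_t=\big[-\lambda(X^i_t-v_\alpha(\rho^N_t))+\beta u^*(X^i_t)\big]dt+\sigma S(X^i_t-v_\alpha(\rho^N_t))\,dW^i_t .
\end{equation}
The model of \cite{HHKK} has the anisotropic noise $S(z)=\Diag(z)$. We also treat the isotropic noise $S(z)=|z|I_d$. Standard CBO is the case $u^*=0$. The mean-field equation is
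\begin{equation}\label{eq:mf}
d\bar X_t=\big[-\lambda(\bar X_t-v_\alpha(\rho_t))+\beta u^*(\bar X_t)\big]dt+\sigma S(\bar X_t-v_\alpha(\rho_t))\,dW_t,\qquad \rho_t=\law(\bar X_t).
\end{equation}
Theorem 3.3 of \cite{HHKK} asserts that \eqref{eq:mf} is globally well posed if $u^*$ is Lipschitz, $\rho_0$ has a finite fourth moment, and $f$ attains its minimum and satisfies
\begin{equation}\label{eq:HHKK}
|f(x)-f(y)|\le C(|x|+|y|)|x-y|,\qquad f(x)-\min f\le C(1+|x|^2).
\end{equation}
Its proof bounds the consensus point using the factor $e^{\alpha(\sup f-\min f)}$, so it applies to bounded objectives only.

More is known for $u^*=0$. Carrillo, Choi, Totzeck and Tse \cite{CCTT} treat objectives that are bounded or have two-sided quadratic growth. Gerber, Hoffmann and Vaes \cite{GHV} prove well-posedness and a quantitative mean-field limit for any Lipschitz $S$. They require at least two moments, and polynomial lower and upper bounds on $f$ with the \emph{same} exponent; the problem of unequal exponents is raised in their Section 5.2. Baldi \cite{Baldi} enlarges their uniqueness class. Hong, Liu and Stannat \cite{HLS} cover bounded Lipschitz objectives within a general theory of maximal solutions. Choi, Lee and Song \cite{CLS} avoid upper bounds on $f$ by adding a positive constant to $\omega$, which changes the model. The closest result is that of Sun \cite{Sun}. For isotropic noise and initial laws with four moments, it gives global well-posedness when $\omega$ and its first two derivatives decay faster than every power.

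\subsection*{Main contributions}
Write $\jb x=(1+|x|^2)^{1/2}$. Suppose that $\omega\le C\jb x^{-q}$ and that $\rho_0$ has a finite moment of order $p$.
\begin{enumerate}
\item We construct a unique maximal solution of \eqref{eq:mf} for one-sided Lipschitz feedbacks. Under a growth condition on the feedback, it is global if $p+q>d$ (Theorem~\ref{thm:main}). Thus one may drop either all moment assumptions or all coercivity assumptions. Two further criteria apply to every Lipschitz feedback with either noise, and one of them contains the case proved in \cite{HHKK}. For the two standard noises, the theorem covers all the data allowed in the CBO well-posedness theorems of \cite{CCTT,GHV,Baldi,Sun}.
\item We prove propagation of chaos at rate $N^{-1/2}$ without an upper bound on $f$ (Theorem~\ref{thm:chaos}). For CBO with the two standard noises, this settles the case of unequal positive growth exponents.
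\item For anisotropic noise we construct solutions that blow up in finite time (Theorem~\ref{thm:blowup}). They show that the condition $q>d$ for arbitrary initial laws is sharp up to the endpoint, and that \cite[Theorem 3.3]{HHKK} fails as stated for $d\ge6$. We are not aware of an earlier example of blow-up for mean-field CBO.
\end{enumerate}

Several ingredients come from earlier work. Solving for the path of the consensus point by a fixed-point argument goes back to \cite{CCTT}. Continuing a local solution through a lower bound on the denominator in \eqref{eq:v} is the strategy of \cite{Sun}. Lower bounds on mass by compactly supported test functions were introduced to CBO by Fornasier, Klock and Riedl \cite{FKRa,FKR}. Our new step is to let each side of the support shrink at a rate dictated by the consensus point. This replaces an exponentially small bound by a polynomial one, and identifies the critical exponent.

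Section~\ref{sec:frozen} presents this estimate. Section~\ref{sec:wp} states the well-posedness and mean-field theorems, and Section~\ref{sec:blowup} describes the blow-up. The proofs are given in the appendices.

\section{The dynamics with a prescribed consensus point}\label{sec:frozen}
Let $P_k$ be the projection onto the $k$-th coordinate for anisotropic noise, and the identity for isotropic noise. In both cases the generator associated with a point $v\in\R^d$ is
\[
\cL_v\phi=\big(-\lambda(x-v)+\beta u^*(x)\big)\cdot\nabla\phi+\frac{\sigma^2}2\sum_{k=1}^d|P_k(x-v)|^2\partial_{kk}\phi .
\]
The letters $c,C$ denote positive constants that may change from line to line.

\begin{assumption}\label{ass:u}
The map $u^*:\R^d\to\R^d$ is locally Lipschitz. There is $L>0$ such that $|u^*(0)|\le L$ and $(x-y)\cdot(u^*(x)-u^*(y))\le L|x-y|^2$ for all $x,y$.
\end{assumption}

We will also use one of the following conditions, required for all $x$ and $k$:
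\begin{align}
\sgn(x_k)\,u^*_k(x)&\le L(1+|P_kx|),\tag{G1}\label{G1}\\
\sgn(x_k)\,u^*_k(x)&\le L(1+|x|).\tag{G2}\label{G2}
\end{align}
Every Lipschitz feedback satisfies Assumption~\ref{ass:u} and \eqref{G2}, and the two growth conditions coincide for isotropic noise. Condition \eqref{G1} always holds for bounded feedbacks; note that $DV$ is bounded whenever $f$ is Lipschitz. Assumption~\ref{ass:u} and \eqref{G1} also hold for $u^*_k=-V_k'(x_k)/\epsilon$, where the $V_k$ are polynomials of any even degree with positive leading coefficients.

Given a deterministic $v\in L^2(0,T;\R^d)$ and an initial value $\xi$ with law $\rho_0$, independent of $W$, consider
\begin{equation}\label{eq:frozen}
dX^v_t=\big[-\lambda(X^v_t-v_t)+\beta u^*(X^v_t)\big]dt+\sigma S(X^v_t-v_t)\,dW_t,\qquad X^v_0=\xi .
\end{equation}
We write $X^0$ for the solution with $v\equiv0$, and set
\[
A_t=\int_0^t|v_s|^2ds .
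\]

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:u}, equation \eqref{eq:frozen} has a unique strong solution on $[0,T]$. For every $r\ge0$,
\begin{equation}\label{eq:moment}
\E\Big[\sup_{t\le T}\jb{X^v_t}^r\,\Big|\,\xi\Big]\le C\jb\xi^r ,
\end{equation}
with $C$ uniform over $v$ in bounded subsets of $L^2$. There is $K_0=K_0(d,\lambda,\beta,\sigma,L)$ such that, for all $r\ge2$ and $v,v'\in L^2$,
\begin{equation}\label{eq:stab}
\E\big[|X^v_t-X^{v'}_t|^r\,\big|\,\xi\big]^{2/r}\le K_0r\int_0^te^{K_0r(t-s)}|v_s-v'_s|^2ds .
\end{equation}
\end{lemma}

The central estimate says that a large consensus point can empty a fixed ball only slowly.

\begin{proposition}\label{prop:mass}
Let Assumption~\ref{ass:u} hold, let $T>0$, and let $\rho_0$ be any probability measure. The constants below are independent of $v\in L^2(0,T;\R^d)$ and of $t\in[0,T]$.
\begin{enumerate}[label=(\roman*)]
\item Under \eqref{G1}, for every $\gamma>1$ there are $R,c>0$ such that
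\[
\Prob(|X^v_t|\le R)\ge c\,(1+A_t)^{-\gamma d/2}.
\]
\item Under \eqref{G2}, there are $R_0\ge1$ and $c,C>0$ such that
\[
\Prob(|X^v_t|\le CR)\ge c\exp(-CA_t/R^2)\qquad\text{for all }R\ge R_0 .
\]
\end{enumerate}
\end{proposition}

Both statements are proved in Appendix~\ref{app:frozen}.

\section{Well-posedness and mean-field behaviour}\label{sec:wp}
For $p>0$, let $\cP_p$ be the set of probability measures on $\R^d$ with a finite $p$-th moment, and let $\cP_0$ be the set of all probability measures. Continuity in $\cP_p$ means narrow continuity together with continuity of the $p$-th moment.

\begin{definition}\label{def:sol}
A narrowly continuous curve $(\rho_t)_{t\in[0,T]}$ in $\cP_0$ is \emph{admissible} if $\int|x|\omega\,d\rho_t<\infty$ for all $t$ and $t\mapsto v_\alpha(\rho_t)$ is square integrable. A \emph{solution} of \eqref{eq:mf} on $[0,T]$ is a continuous adapted process that has admissible laws and satisfies the equation. A \emph{weak solution of the Fokker--Planck equation} is an admissible curve such that
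\begin{equation}\label{eq:FP}
\int\phi\,d\rho_t=\int\phi\,d\rho_0+\int_0^t\!\!\int\cL_{v_\alpha(\rho_s)}\phi\,d\rho_s\,ds\qquad\text{for all }\phi\in\mathcal C_c^\infty(\R^d),\ t\in[0,T].
\end{equation}
\end{definition}

Admissibility is only what is needed for the integrals in \eqref{eq:mf} to exist.

\begin{assumption}\label{ass:f}
There are $p,q\ge0$ with $p+q\ge1$ such that:
\begin{enumerate}
\item $\rho_0\in\cP_p$;
\item $\omega\le C\jb x^{-q}$, that is, $\alpha f(x)\ge q\log\jb x-C$;
\item $f$ is locally Lipschitz and $|\nabla\omega|\le C\jb x^{p-1}$ almost everywhere.
\end{enumerate}
\end{assumption}

The hypotheses of \cite{HHKK} imply Assumption~\ref{ass:f} with $q=0$ and any $p\in[2,4]$. If $f\ge c|x|^\ell-C$ for some $\ell>0$ and $\nabla f$ grows at most polynomially, the assumption holds with $p=0$ and every $q\ge1$. The same is true for the weights of \cite{Sun}.

\begin{theorem}\label{thm:main}
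Let Assumptions~\ref{ass:u} and~\ref{ass:f} hold, with either noise. There are $T^*\in(0,\infty]$ and a strong solution $\bar X$ of \eqref{eq:mf} on $[0,T^*)$ with $\bar X_0=\xi$. Every solution with the same $\xi$ and $W$ is a restriction of $\bar X$. Its law belongs to $\mathcal C([0,T^*),\cP_p)$ and solves \eqref{eq:FP}. If $u^*$ has at most linear growth, it is the only weak solution starting from $\rho_0$. The path $v_t=v_\alpha(\rho_t)$ is continuous, and
\begin{equation}\label{eq:alt}
T^*<\infty\quad\Longrightarrow\quad\int_0^{T^*}|v_t|^2dt=\infty .
\end{equation}
Moreover, $T^*=\infty$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $p+q>d$ and \eqref{G1} holds;
\item \eqref{G2} holds and $c|x|^\ell-C\le f(x)\le C\jb x^m$, where $\ell>0$, $m\in(0,\infty]$ and $\frac1\ell\le\frac12+\frac1m$; here $m=\infty$ means that no upper bound is assumed;
\item $f$ is bounded.
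\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For the two benchmarks of \cite{HHKK} and any Lipschitz feedback, we obtain a global solution from every initial law for the Rastrigin function, by (b), and from every law in $\cP_1$ for the Ackley function, by (c). Under \eqref{G1}, case (a) shows that the hypotheses of \cite{HHKK} suffice for $d\le3$. They suffice in every dimension if $\rho_0$ also has a moment of order greater than $d$.

Next we compare \eqref{eq:particles} with \eqref{eq:mf}. Let the $X_0^i$ be independent with law $\rho_0$, and independent of the Brownian motions. Let $\bar X^i$ solve \eqref{eq:mf} with initial value $X^i_0$ and Brownian motion $W^i$.

\begin{theorem}\label{thm:chaos}
Let Assumptions~\ref{ass:u} and~\ref{ass:f} hold with $p=0$, and let $T<T^*$. The system \eqref{eq:particles} has a unique global strong solution. Set $\Delta^i=\sup_{t\le T}|X^i_t-\bar X^i_t|$. For every $r>0$ there is $C$, independent of $N$, such that
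\[
\E\big[\min(1,\Delta^i)^r\big]\le CN^{-r/2}.
\]
If $\rho_0\in\cP_{r'}$ for some $r'>r$, then also $\E[(\Delta^i)^r]\le CN^{-r/2}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:chaos}.
\end{proof}

In particular, for $u^*=0$ these bounds hold for all $T$ when $f\ge c|x|^\ell-C$ with $\ell>0$ and $\nabla f$ grows at most polynomially.

\section{Finite-time blow-up}\label{sec:blowup}
In this section the noise is anisotropic. Given $p\ge0$, put
\[
n=d\quad\text{if }p=0,\qquad n=d-1\quad\text{if }p>0 .
\]
Let $\mathfrak G$ be the group generated by the permutations of the first $n$ coordinates and, if $n<d$, by the reflection $x_d\mapsto-x_d$. We call $u^*$ \emph{symmetric} if it commutes with every element of $\mathfrak G$. For example, $u^*=0$ is symmetric.

\begin{theorem}\label{thm:blowup}
Suppose that $n\ge2$, $q>0$ and $n-1<p+q<n$. There is a smooth $\mathfrak G$-invariant function $F$, with bounded gradient and Hessian and with unique global minimizer $0$, such that
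\[
q\log\jb x-C\le F(x)\le(d+2)\log\jb x
\]
and the following hold for $f=F/\alpha$.
\begin{enumerate}[label=(\roman*)]
\item For all $\alpha,\lambda,\beta,\sigma,T>0$ and every bounded, Lipschitz, symmetric feedback, there is $\rho_0\in\cP_p$ for which Assumption~\ref{ass:f} holds and $T^*<T$.
\item If $\alpha\epsilon\mu^2\ge8\|D^2F\|_\infty$, the exact optimal feedback $-\epsilon^{-1}DV$ given by \eqref{eq:value} is bounded, Lipschitz and symmetric.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:blowup}.
\end{proof}

The objective has a sequence of wells at distance $R$ from the origin, of length $R$ and width $R^\theta$ with $\theta<1$. Once the noise has spread the particles over a distance $b$, the wells narrower than $b$ have lost most of their mass. The numerator in \eqref{eq:v} is then driven by wells at distance about $b^{1/\theta}$. The consensus point becomes superlinear in $b$, and this in turn amplifies the noise.

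Taking $p=0$ and $q$ close to $d$ shows that the threshold $d$ in Theorem~\ref{thm:main}(a) cannot be lowered for any $d\ge2$, even for standard CBO. Taking $p=4$ gives the following.

\begin{corollary}
Let $d\ge6$ and $T>0$. There are $\alpha>0$, a smooth coercive $f$ with a unique global minimizer that satisfies \eqref{eq:HHKK}, and $\rho_0\in\cP_4$, such that the exact optimal feedback is Lipschitz and \eqref{eq:mf} has no solution on $[0,T]$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:blowup} with $p=4$, $q=d-\frac{11}2$ and $\alpha$ large. Since $\nabla f(0)=0$ and $D^2f$ is bounded, \eqref{eq:HHKK} holds.
\end{proof}

A curve in $\mathcal C([0,T],\cP_4)$ has a continuous consensus point and is therefore admissible. So the corollary rules out a solution in the sense of \cite[Theorem 3.3]{HHKK}.

\section{Conclusions}
Under \eqref{G1}, mean-field CBO is globally well posed for every initial law once $\alpha f$ grows at least like $q\log|x|$ with $q>d$. For anisotropic noise and $d\ge2$, no $q<d$ suffices. Moments of the initial law can take the place of coercivity.

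Some cases remain open. We do not decide the endpoint $q=d$ for $p=0$, nor the range $d-1\le p+q\le d$ for $p>0$. We have no example of blow-up for isotropic noise, and we do not know whether criterion (b) is optimal. Like the theorem in \cite{HHKK}, our results concern the dynamics without Heaviside switches.

\appendix

\section{Proofs for Section~\ref{sec:frozen}}\label{app:frozen}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The coefficients are locally Lipschitz in $x$, uniformly in $t$, and their values at $x=0$ are square integrable in $t$. So there is a unique strong solution up to explosion. By conditioning, we may take $\xi$ deterministic.

For $r\ge2$ we have $\partial_{kk}\jb x^r\le r(r-1)\jb x^{r-2}$, and $x\cdot u^*(x)\le2L\jb x^2$. Hence, for a suitable $K_0$,
\begin{equation}\label{eq:lyap}
\cL_v\jb x^r\le K_0r^2\jb x^{r-2}\big(\jb x^2+|v|^2\big).
\end{equation}
Thus $e^{-K_0r^2(t+A_t)}\jb{X^v_t}^r$ is a nonnegative local supermartingale, and
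\[
\Prob\Big(\sup_{t\le T}\jb{X^v_t}>y\Big)\le e^{K_0r^2(T+A_T)}\jb\xi^ry^{-r}.
\]
This excludes explosion. Since $r$ is arbitrary, it also gives \eqref{eq:moment}.

Put $Y=X^v-X^{v'}$ and $h=v-v'$. By Assumption~\ref{ass:u} and the Lipschitz continuity of $S$, after enlarging $K_0$ the It\^o drift of $|Y|^r$ is at most $\frac12K_0r^2|Y|^{r-2}(|Y|^2+|h|^2)$. Let $\tau$ be the exit time of $Y$ from a ball and let $e(t)=\E|Y_{t\wedge\tau}|^r$. By H\"older's inequality, for every $\delta>0$,
\[
e(t)\le\bar e(t):=\delta+\tfrac12K_0r^2\int_0^t\big(e+e^{1-2/r}|h|^2\big)ds .
\]
Therefore $(\bar e^{2/r})'\le K_0r(\bar e^{2/r}+|h|^2)$. Integrate, let $\delta\to0$, and remove $\tau$ by Fatou's lemma to obtain \eqref{eq:stab}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
For part (ii), fix $\gamma=2$.

\smallskip\noindent\textbf{A one-dimensional inequality.}
Choose an integer $M\ge3$ with $M(M+1)\le\gamma(M-1)(M-2)$, and put
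\[
K=\sigma^2\frac{(M-1)(M-2)}M,\qquad B=\beta L(1+\sqrt d),\qquad \psi(y)=(1-y^2)_+^M .
\]
Then $\psi\in\mathcal C_c^2(\R)$. For $|y|<1$ let $g=-\psi'/\psi=2My/(1-y^2)$. Direct computation gives
\[
g'=2M+yg+\frac{g^2}M,\qquad 0\le2Myg\le g^2,\qquad |g|\le M+yg .
\]
Consequently,
\[
\frac{\psi''}{\psi}=g^2-g'\ge\frac{g^2}{2M}+2(M-2)yg-2M .
\]
Let $z,\eta\ge0$ satisfy $|z-\eta|\le\sqrt d$. Then
\[
\frac{\sigma^2z^2g^2}{4M}-\lambda z|g|\ge-\frac{M\lambda^2}{\sigma^2},\qquad
\Big(1-\frac1M\Big)\eta^2-Md\le z^2\le\Big(1+\frac1M\Big)\eta^2+(M+1)d .
\]
Since $\sigma^2(M+1)\le\gamma K$, these inequalities give a constant $\kappa>0$, independent of $y,z,\eta$, such that
\begin{equation}\label{eq:1d}
\frac{\sigma^2}2z^2(g^2-g')-(\lambda z+B)|g|\ge(K\eta^2-\kappa)\,yg-\gamma K\eta^2-\kappa .
\end{equation}

\smallskip\noindent\textbf{A moving box.}
Fix $t\le T$. Let $a_1,\dots,a_d\ge1$ be absolutely continuous on $[0,t]$, and put $\eta_k=|P_kv_s|/a_k(s)$. Suppose that, for all $k$,
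\begin{equation}\label{eq:box}
\frac{a_k'}{a_k}\ge\kappa-K\eta_k^2,\qquad |P_kx|\le\sqrt d\,a_k,\qquad \beta\sgn(x_k)u^*_k(x)\le Ba_k,
\end{equation}
where the last two conditions are required on the box $\{|x_j|<a_j(s)\text{ for all }j\}$. Define $\phi(s,x)=\prod_k\psi(x_k/a_k(s))$.

Inside the box, write $y_k=x_k/a_k$, $z_k=|P_k(x-v_s)|/a_k$, $g_k=g(y_k)$ and $g_k'=g'(y_k)$. Then $|z_k-\eta_k|\le\sqrt d$, the $k$-th component of $x-v_s$ is at most $a_kz_k$ in modulus, and $g_k$ has the sign of $x_k$. By \eqref{eq:1d} and \eqref{eq:box},
\[
\frac{(\partial_s+\cL_{v_s})\phi}{\phi}
\ge\sum_k\Big[\frac{a_k'}{a_k}y_kg_k+\frac{\sigma^2}2z_k^2(g_k^2-g_k')-(\lambda z_k+B)|g_k|\Big]
\ge-\sum_k(\gamma K\eta_k^2+\kappa).
\]
Outside the box, both $\phi$ and $(\partial_s+\cL_{v_s})\phi$ vanish. Apply It\^o's formula to $\phi(s,X^v_s)$. The integrand of the stochastic integral is bounded by $C(1+|v_s|)$, so that integral has mean zero. Integrating the resulting differential inequality yields
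\begin{equation}\label{eq:sub}
\E\phi(t,X^v_t)\ge\exp\Big(-d\kappa t-\gamma K\sum_k\int_0^t\eta_k^2\,ds\Big)\,\E\phi(0,\xi).
\end{equation}
Choose $R_0\ge1$ with $\E\prod_k\psi(\xi_k/R_0)\ge\frac12$. Then $\E\phi(0,\xi)\ge\frac12$ whenever all $a_k(0)\ge R_0$.

\smallskip\noindent\textbf{Choice of the box.}
For (i), take
\[
a_k(s)^2=e^{2\kappa s}\Big(R_0^2+2K\int_s^te^{-2\kappa\tau}|P_kv_\tau|^2d\tau\Big).
\]
The first condition in \eqref{eq:box} holds with equality. The second is immediate for anisotropic noise, and holds for isotropic noise because all the $a_k$ then coincide. The third follows from the second and \eqref{G1}. Since $a_k(t)=e^{\kappa t}R_0$,
\[
K\int_0^t\eta_k^2\,ds=\kappa t+\log\frac{a_k(0)}{a_k(t)}=\log\frac{a_k(0)}{R_0}\le\frac12\log(1+2KA_t).
\]
The function $\phi(t,\cdot)$ is at most $1$ and vanishes outside the ball of radius $R=\sqrt d\,e^{\kappa T}R_0$. So \eqref{eq:sub} proves (i).

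For (ii), take $a_k(s)=Re^{\kappa s}$ for all $k$. Then \eqref{eq:box} follows from \eqref{G2}, and $\int_0^t\eta_k^2\,ds\le A_t/R^2$. Again \eqref{eq:sub} gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Adding a constant to $f$ does not change the equation, so we assume $\omega\le\jb x^{-q}\le1$. Let $G(x)=(\omega(x),x\omega(x))$. Since $p+q\ge1$, Assumption~\ref{ass:f} gives
\begin{equation}\label{eq:G}
|G(x)|\le C\jb x^p,\qquad |G(x)-G(y)|\le C(\jb x+\jb y)^p|x-y| .
\end{equation}

\smallskip\noindent\textbf{Uniqueness and local existence.}
For $v\in L^2(0,T;\R^d)$, put
\[
Z^v_t=\E\,\omega(X^v_t)>0,\qquad (\cT v)_t=\E[X^v_t\omega(X^v_t)]/Z^v_t .
\]
Both functions are continuous in $t$, by \eqref{eq:moment}, \eqref{eq:G} and dominated convergence. The solutions of \eqref{eq:mf} are exactly the processes $X^v$ with $v=\cT v$. Apply the Cauchy--Schwarz inequality conditionally on $\xi$, and use \eqref{eq:moment} and \eqref{eq:stab}. For $v,v'$ in a bounded subset of $L^2$, this gives
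\begin{equation}\label{eq:lip}
|\E G(X^v_t)-\E G(X^{v'}_t)|\le C\,\E\jb\xi^p\,\|v-v'\|_{L^2(0,t)} .
\end{equation}

If $v$ and $v'$ are fixed points on $[0,T]$, then $Z^v$ and $Z^{v'}$ have positive minima there. By \eqref{eq:lip}, $|v_t-v'_t|^2\le C\int_0^t|v_s-v'_s|^2ds$, so $v=v'$.

By \eqref{eq:lip} with $v'=0$, there is $\delta>0$ such that $Z^v_t\ge\frac12\min_{[0,1]}Z^0$ whenever $t\le\tau\le1$ and $\|v\|_{L^2(0,\tau)}\le\delta$. On this ball,
\[
\|\cT v\|_{L^2(0,\tau)}\le C\sqrt\tau,\qquad \|\cT v-\cT v'\|_{L^2(0,\tau)}\le C\sqrt\tau\,\|v-v'\|_{L^2(0,\tau)} .
\]
For small $\tau$, the contraction principle gives a fixed point. By uniqueness it extends to a maximal interval $[0,T^*)$.

Suppose that $T^*<\infty$ and $v\in L^2(0,T^*)$. Then $X^v$ solves \eqref{eq:mf} on $[0,T^*]$, and its law at time $T^*$ lies in $\cP_p$. Restarting there contradicts maximality. This proves \eqref{eq:alt}.

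\smallskip\noindent\textbf{The Fokker--Planck equation.}
Continuity in $\cP_p$ follows from \eqref{eq:moment}, and \eqref{eq:FP} follows from It\^o's formula. For uniqueness we use the superposition principle of \cite{BRS}. It concerns a narrowly continuous probability solution $(\varrho_t)$ of a linear Fokker--Planck equation whose diffusion matrix $\mathsf a$ and drift $\mathsf b$ are locally integrable against $d\varrho_t\,dt$. If
\[
\int_0^T\!\!\int\frac{\|\mathsf a(t,x)\|+|\mathsf b(t,x)\cdot x|}{(1+|x|)^2}\,d\varrho_t\,dt<\infty,
\]
then the $\varrho_t$ are the marginals of a solution of the associated martingale problem.

Let $\varrho$ be a weak solution starting from $\rho_0$, and put $v'_t=v_\alpha(\varrho_t)$. If $u^*$ has at most linear growth, the condition holds for $\cL_{v'_t}$ because $v'\in L^2$. Pathwise uniqueness for \eqref{eq:frozen} implies uniqueness in law, so $\varrho_t=\law(X^{v'}_t)$. Hence $v'=\cT v'$ and $\varrho=\rho$.

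In the rest of the proof, $v$ is the maximal fixed point and $Z_t=Z^v_t$.

\smallskip\noindent\textbf{Global existence in case (a).}
Choose $\gamma>1$ with $\vartheta:=\gamma d/(p+q)<1$, and set
\[
K_1=16e^{2\gamma d}K_0,\qquad t_0=\min\Big\{1,\frac{1-\vartheta}{K_0+K_1}\Big\}.
\]
We show that $T^*>t_0$. Since $t_0$ does not depend on $\rho_0\in\cP_p$, restarting at $t_0,2t_0,\dots$ then gives $T^*=\infty$.

Suppose that $T^*\le t_0$. By \eqref{eq:alt}, $v$ is unbounded. For large $U$, let $t$ be the first time at which $|v_t|=U$, and put $r=\log U\ge2$. Constants below do not depend on $U$. For $s\le t$ we have $A_s\le U^2$. As $\omega$ has a positive minimum on every ball, Proposition~\ref{prop:mass}(i) gives
\begin{equation}\label{eq:Zlow}
Z_s\ge cU^{-\gamma d}.
\end{equation}
In particular, $Z_s^{-2/r}\le2e^{2\gamma d}$ once $U$ is large enough.

Let $Y=\bar X-X^0$. If $|\bar X_s|>2|X^0_s|$, then $|\bar X_s|\le2|Y_s|$. Hence
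\[
|\bar X_s|\le2|Y_s|+|\bar X_s|\one_{E},\qquad E=\{|\bar X_s|\le2|X^0_s|\}.
\]
Integrate against the probability measure $Z_s^{-1}\omega(\bar X_s)\,d\Prob$, and apply Jensen's inequality to each term:
\[
|v_s|\le2\Big(\frac{\E|Y_s|^r}{Z_s}\Big)^{1/r}+\Big(\frac{\E[|\bar X_s|^{p+q}\omega(\bar X_s)\one_E]}{Z_s}\Big)^{1/(p+q)} .
\]
The last expectation is at most $2^p\E\jb{X^0_s}^p\le C$. Squaring and using \eqref{eq:stab} and \eqref{eq:Zlow}, we obtain
\[
|v_s|^2\le CU^{2\vartheta}+K_1r\int_0^se^{K_0r(s-\tau)}|v_\tau|^2d\tau,\qquad s\le t .
\]
Gronwall's lemma, applied to $e^{-K_0rs}|v_s|^2$, now yields
\[
U^2=|v_t|^2\le CU^{2\vartheta}e^{(K_0+K_1)rt_0}\le CU^{1+\vartheta}.
\]
This is false for large $U$.

\smallskip\noindent\textbf{Global existence in case (b).}
There is $c_1>0$ with $|x|\omega(x)\le Ce^{-c_1|x|^\ell}$. For any $D\ge0$, splitting the integral at $|x|=D$ gives $|v_t|\le D+CZ_t^{-1}e^{-c_1D^\ell}$. With $c_1D^\ell=\log(1/Z_t)$ we get
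\[
|v_t|\le C\big(1+\log(1/Z_t)\big)^{1/\ell}.
\]
Suppose that $T^*<\infty$. If $m<\infty$, Proposition~\ref{prop:mass}(ii) gives $\log(1/Z_t)\le C(R^m+A_t/R^2)$ for $R\ge R_0$ and $t<T^*$. The choice $R=R_0(1+A_t)^{1/(m+2)}$ leads to
\[
A_t'=|v_t|^2\le C(1+A_t)^{\frac{2m}{\ell(m+2)}}.
\]
If $m=\infty$, the choice $R=R_0$ gives the same bound with exponent $2/\ell$. In both cases the exponent is at most $1$. So $A$ is bounded on $[0,T^*)$, contradicting \eqref{eq:alt}.

\smallskip\noindent\textbf{Global existence in case (c).}
Here $\omega\ge c$, so $q=0$ and $p\ge1$. On bounded time intervals, Lemma~\ref{lem:basic} gives
\[
|v_t|\le C\big(\E|X^0_t|+\E|\bar X_t-X^0_t|\big)\le C(1+A_t^{1/2}).
\]
Again $A'\le C(1+A)$, and \eqref{eq:alt} gives $T^*=\infty$. \qed

\section{Proof of Theorem~\ref{thm:chaos}}\label{app:chaos}
We use Sznitman's synchronous coupling \cite{Sznitman} with a stopping time, as in \cite{KST,GHV}. Here the stopping time monitors only the denominator in \eqref{eq:v}. Write $v^N_t=v_\alpha(\rho^N_t)$ and $Z^N_t=\int\omega\,d\rho^N_t$.

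\smallskip\noindent\textbf{A bound polynomial in $N$.}
The coefficients of \eqref{eq:particles} are locally Lipschitz. Given $r'>0$, put
\[
M=\max\{2,r',\log N\},\qquad \Sigma_t=\sum_j\jb{X^j_t}^M,\qquad \Psi_t=\Sigma_t^{r'/M}.
\]
Since $v^N_t$ is a convex combination of the positions, $|v^N_t|\le\Sigma_t^{1/M}$. H\"older's inequality gives $\sum_j\jb{X^j_t}^{M-2}\le N^{2/M}\Sigma_t^{1-2/M}$, and $N^{2/M}\le e^2$. By \eqref{eq:lyap} and the concavity of $y\mapsto y^{r'/M}$, the drift of $\Psi$ is at most $9K_0r'M\Psi$. Conditionally on the initial data, $e^{-9K_0r'Mt}\Psi_t$ is therefore a nonnegative local supermartingale. This excludes explosion.

If $\rho_0\in\cP_{r'}$, then $\E\Psi_0\le N\E\jb\xi^{r'}$, so $\Prob(\sup_{t\le T}\Psi_t>y)\le CN^C/y$. Together with \eqref{eq:moment}, this gives
\begin{equation}\label{eq:crude}
\E[(\Delta^i)^{r''}]\le CN^C\qquad\text{for }0<r''<r'.
\end{equation}

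\smallskip\noindent\textbf{The stopped coupling.}
Since $p=0$, the map $G$ is bounded and Lipschitz. Let $z_*=\min_{[0,T]}Z_t>0$ and $\tau=T\wedge\inf\{t:Z^N_t\le z_*/2\}$. For $t<\tau$, the point $v^N_t$ is bounded by a constant, and
\[
|v^N_t-v_t|\le\frac CN\sum_j|X^j_t-\bar X^j_t|+C\Big|\frac1N\sum_jG(\bar X^j_t)-\E G(\bar X_t)\Big| .
\]
Let $r\ge2$. By Hoeffding's inequality, the $r$-th moment of the last term is at most $CN^{-r/2}$. Set $e(t)=\E\sup_{s\le t\wedge\tau}|X^i_s-\bar X^i_s|^r$, which does not depend on $i$. Apply It\^o's formula as in the proof of \eqref{eq:stab}, then the Burkholder--Davis--Gundy and Gronwall inequalities. This gives
\[
e(t)\le C\,\E\int_0^{t\wedge\tau}|v^N_s-v_s|^rds\le C\int_0^te(s)\,ds+CN^{-r/2}.
\]
The middle term is finite, so $e(T)\le CN^{-r/2}$. By Jensen's inequality this holds for every $r>0$.

\smallskip\noindent\textbf{Removing the stopping time.}
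By continuity of paths and dominated convergence, $[0,T]$ can be covered by finitely many intervals $I$ with $\E\inf_{t\in I}\omega(\bar X_t)\ge\frac78z_*$. Hoeffding's inequality, applied to these infima, yields
\[
\Prob\Big(\inf_{t\le T}\frac1N\sum_j\omega(\bar X^j_t)\le\frac34z_*\Big)\le Ce^{-cN}.
\]
Outside this event, $\tau<T$ forces $N^{-1}\sum_j|X^j_\tau-\bar X^j_\tau|\ge c$. By Markov's inequality and the bound on $e(T)$, the probability $\Prob(\tau<T)$ decays faster than every power of $N$. Splitting according to $\tau=T$ or $\tau<T$ proves the first estimate. For the second, apply H\"older's inequality on $\{\tau<T\}$ and use \eqref{eq:crude} with $r<r''<r'$. \qed

\section{Proof of Theorem~\ref{thm:blowup}}\label{app:blowup}

\noindent\textbf{Exponents.}
Put $e_0=p+q\in(n-1,n)$, and choose $\theta\in(0,1)$ with $e_0<1+\theta(n-1)$. For $\gamma\in(0,1)$ and $\delta>0$, let
\[
e_1=\frac{e_0+\delta-1}\theta,\qquad e_2=e_0+\gamma(1-\theta)(n-1).
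\]
As $(\gamma,\delta)\to(1,0)$, the number $e_2-e_1-1$ tends to $(1-\theta)\big(n-1-\frac{e_0-1}\theta\big)>0$. We may therefore fix $\gamma$ and $\delta$ so that
\begin{equation}\label{eq:exps}
\gamma\theta(n-1)<e_0<\gamma\big(1+\theta(n-1)\big),\qquad e_2-e_1>1 .
\end{equation}
It follows that $e_1<e_2<\gamma n$.

\smallskip\noindent\textbf{The objective.}
Let $\mathcal R=\{4,4^2,\dots\}$. For $R\in\mathcal R$ and $j\le n$, define $x^{R,j}\in\R^d$ by
\[
x^{R,j}_j=R,\qquad x^{R,j}_k=R^\theta\quad(k\le n,\ k\ne j),\qquad x^{R,j}_d=R\quad\text{if }n<d .
\]
Fix $\chi\in\mathcal C_c^\infty((\frac12,2))$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac23,\frac32]$. Let
\[
h_{R,j}(x)=\chi(|x_d|/R)\prod_{k\le n}\chi\big(x_k/x^{R,j}_k\big),
\]
where the first factor is omitted if $n=d$. With an integer $J\ge(d+2)/\theta$, set
\[
\omega(x)=\jb x^{-d-2}+\frac1{2n}\sum_{R\in\mathcal R}\sum_{j\le n}R^{-q}h_{R,j}(x)^J,\qquad F=-\log\omega .
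\]
On the support of $h_{R,j}$, the first $n$ coordinates are positive, their maximum lies in $(R/2,2R)$, and $\jb x$ is comparable to $R$. In particular, different values of $R$ have disjoint supports. Thus $\omega$ is smooth and $\mathfrak G$-invariant, and $\jb x^{-d-2}\le\omega\le C\jb x^{-q}$. The second term of $\omega$ is at most $\frac12$ and vanishes for $|x|\le2$. Hence $\omega(x)<\omega(0)=1$ for $x\ne0$.

For $i=1,2$,
\[
|D^i(h_{R,j}^J)|\le CR^{-i\theta}h_{R,j}^{J-i}\le C\big(h_{R,j}^J+R^{-\theta J}\big).
\]
As $\theta J\ge d+2$, it follows that $|D\omega|+|D^2\omega|\le C\omega$. So $F$ has bounded gradient and Hessian. Since $p+q>1$, we also have $|\nabla\omega|\le C\jb x^{p-1}$, as required in Assumption~\ref{ass:f}.

\smallskip\noindent\textbf{The initial law.}
Fix $R_*\in\mathcal R$. All constants below are independent of $R_*$. Draw $R\in\mathcal R$, $R\ge R_*$, with probability $(1-4^{-p-\delta})(R_*/R)^{p+\delta}$. Let $\xi$ be the image of $x^{R,1}$ under an independent, uniformly chosen element of $\mathfrak G$. Its law $\rho_0$ is $\mathfrak G$-invariant, and
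\begin{equation}\label{eq:init}
\E\jb\xi^p\le CR_*^p,\qquad \xi_k\ge R_*^\theta\quad(k\le n),\qquad \Prob(\xi=x^{R,1})\ge cR_*^pR^{-p-\delta}\quad(R\ge R_*).
\end{equation}

Let $\bar X$ be the maximal solution, with coordinates $\bar X_{t,k}$. Its image under an element of $\mathfrak G$ again solves \eqref{eq:mf} with initial law $\rho_0$, driven by a permutation of the coordinates of $W$. The map $\cT$ depends on $\xi$ only through $\rho_0$, and its fixed point is unique. Hence $v_t$ is $\mathfrak G$-invariant. Its first $n$ coordinates have a common value $\nu_t$, and its last coordinate is $0$ if $n<d$. Define $b_t>0$ by
\[
b_t^2=R_*^{2\theta}+\int_0^t\nu_s^2\,ds .
\]
In the next three steps, $t<\min(1,T^*)$ is fixed and $b=b_t$.

\smallskip\noindent\textbf{Thin boxes carry little mass.}
Let $\zeta(x)=\jb{x_d}^p$, so that $\zeta\equiv1$ if $n=d$. We claim that, for all $r_1,\dots,r_n\ge1$,
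\begin{equation}\label{eq:thin}
\E\big[\zeta(\bar X_t)\one_{\{|\bar X_{t,k}|\le r_k\text{ for all }k\le n\}}\big]\le CR_*^p\prod_{k\le n}\min(1,r_k/b)^\gamma .
\end{equation}
Choose $M\ge1$ with $\gamma<2M/(2M+3)$. In this step put
\[
K=\tfrac12\sigma^2(2M+3),\qquad \psi(y)=(1+y^2)^{-M},\qquad g=-\frac{\psi'}\psi=\frac{2My}{1+y^2}.
\]
We have $g'=2M-yg-g^2/M$ and $g^2\le2Myg$. Therefore
\[
g^2-g'\le(2M+3)yg-2M,\qquad (1+y^2)|g^2-g'|+(1+|y|)|g|\le C .
\]
Let $a_k(s)^2=r_k^2+2K\int_s^t\nu_\tau^2d\tau$, and write $y=x_k/a_k$ and $\eta_k=\nu_s/a_k$. Then $a_k'/a_k=-K\eta_k^2$. Since $u^*$ is bounded and $a_k\ge1$,
\begin{align*}
\frac{(\partial_s+\cL_{v_s})\psi(x_k/a_k)}{\psi(x_k/a_k)}
&=-K\eta_k^2\,yg+\frac{\sigma^2}2(y-\eta_k)^2(g^2-g')+\lambda(y-\eta_k)g-\frac{\beta u^*_k\,g}{a_k}\\
&\le-\sigma^2M\eta_k^2+C(1+|\eta_k|)\le-\gamma K\eta_k^2+C .
\end{align*}
The last step uses $\gamma K<\sigma^2M$. Also $\cL_{v_s}\zeta\le C\zeta$, because the last coordinate of $v_s$ vanishes when $n<d$.

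Put $\phi(s,x)=\zeta(x)\prod_{k\le n}\psi(x_k/a_k(s))$. Its factors depend on different coordinates, and $\cL_{v_s}$ has no mixed derivatives. Hence $e^{-Cs}\phi(s,\bar X_s)\prod_ka_k(s)^{-\gamma}$ is a nonnegative supermartingale. By \eqref{eq:init} and the bound $\psi(y)\le(1+y^2)^{-\gamma/2}$,
\[
\E\phi(t,\bar X_t)\le C\,\E\phi(0,\xi)\prod_{k\le n}\Big(\frac{r_k}{a_k(0)}\Big)^\gamma\le CR_*^p\prod_{k\le n}\Big(\frac{r_k^2}{a_k(0)^2+R_*^{2\theta}}\Big)^{\gamma/2}.
\]
Since $a_k(0)^2+R_*^{2\theta}\ge c(r_k^2+b^2)$ and $\psi\ge2^{-M}$ on $[-1,1]$, this proves \eqref{eq:thin}.

\smallskip\noindent\textbf{The denominator.}
Applying \eqref{eq:thin} to dyadic cubes and using $\zeta\ge1$, we get
\begin{equation}\label{eq:back}
\E\jb{\bar X_t}^{-d-1}\le C\sum_{l\ge0}2^{-l(d+1)}\Prob(|\bar X_t|\le2^l)\le CR_*^pb^{-\gamma n}.
\end{equation}
On the support of $h_{R,j}$ we have $\zeta\ge(R/2)^p$. So \eqref{eq:thin} also gives
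\[
R^{-q}\,\E h_{R,j}(\bar X_t)^J\le CR_*^pR^{-e_0}\min(1,R/b)^\gamma(R^\theta/b)^{\gamma(n-1)} .
\]
By \eqref{eq:exps}, the power of $R$ on the right is positive for $R\le b$ and negative for $R>b$. The sum over $R\in\mathcal R$ is therefore at most a constant times the value at $R=b$. Using \eqref{eq:back} and $e_2<\gamma n$, we conclude that
\begin{equation}\label{eq:den}
Z_t\le CR_*^pb^{-e_2}.
\end{equation}

\smallskip\noindent\textbf{The numerator.}
Write $\bar X_{t,k}=\mathcal E_{t,k}\xi_k+D_{t,k}$, where $\mathcal E_{t,k}=\exp(-(\lambda+\sigma^2/2)t+\sigma W_{t,k})$. Then $D_0=0$ and
\[
dD_s=\big(-\lambda(D_s-v_s)+\beta u^*(\bar X_s)\big)ds+\sigma\Diag(D_s-v_s)\,dW_s .
\]
It\^o's formula and Gronwall's lemma give $\E[|D_t|^2\mid\xi]\le C(1+A_t)\le Cb^2$. The event that all $\mathcal E_{t,k}$ lie in $[\frac34,\frac43]$ is independent of $\xi$. Its probability is at least some $c_0>0$, uniformly in $t\le1$.

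Fix $\Lambda\ge1$ so large that Chebyshev's inequality gives $\Prob(|D_t|>\Lambda b/12\mid\xi)\le c_0/2$. Let $R$ be the least element of $\mathcal R$ with $R^\theta\ge\Lambda b$. Then $R_*\le R\le4(\Lambda b)^{1/\theta}$. Conditionally on $\xi=x^{R,1}$, all the ratios $\bar X_{t,k}/x^{R,1}_k$ lie in $[\frac23,\frac32]$ with probability at least $c_0/2$. On that event $h_{R,1}(\bar X_t)=1$ and $\bar X_{t,1}\ge2R/3$.

All the functions $h_{R',j}$ are supported in $\{x_1>0\}$. By \eqref{eq:init} and \eqref{eq:back},
\[
\E[\bar X_{t,1}\omega(\bar X_t)]\ge cR_*^pR^{1-e_0-\delta}-\E\jb{\bar X_t}^{-d-1}\ge R_*^p\big(cb^{-e_1}-Cb^{-\gamma n}\big).
\]
Since $e_1<\gamma n$ and $b\ge R_*^\theta$, for all large $R_*$ we obtain
\begin{equation}\label{eq:num}
\E[\bar X_{t,1}\omega(\bar X_t)]\ge cR_*^pb^{-e_1}.
\end{equation}

\smallskip\noindent\textbf{Blow-up.}
Dividing \eqref{eq:num} by \eqref{eq:den} gives $\nu_t\ge cb_t^{e_2-e_1}$. Thus
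\[
\frac d{dt}b_t^2\ge c\,(b_t^2)^{e_2-e_1}\qquad\text{for }t<\min(1,T^*).
\]
As $e_2-e_1>1$, integration yields $\min(1,T^*)\le CR_*^{-2\theta(e_2-e_1-1)}$. Taking $R_*$ large proves (i).

\smallskip\noindent\textbf{The exact feedback.}
Let $H=\|D^2F\|_\infty/\alpha$, so that $8H\le\epsilon\mu^2$. Let $\|\cdot\|$ be the norm of $L^2(\R_+,e^{-\mu t}dt)$. Young's convolution inequality gives $\|\int_0^\cdot w\|\le\frac2\mu\|w\|$. Since $f$ is nonnegative and Lipschitz, $\mathcal J(u,x)$ is finite exactly when $\|u\|<\infty$. The second derivative of $\mathcal J$ in a direction $(w,z)$ is at least
\[
\epsilon\|w\|^2-H\Big\|z+\int_0^\cdot w\Big\|^2\ge\Big(\epsilon-\frac{8H}{\mu^2}\Big)\|w\|^2-\frac{2H}\mu|z|^2\ge-\frac{2H}\mu|z|^2 .
\]
So $\mathcal J(u,x)+H|x|^2/\mu$ is jointly convex, and therefore $V+H|x|^2/\mu$ is convex.

For fixed $u$, the function $\mathcal J(u,\cdot)$ has gradient bounded by $\|\nabla f\|_\infty/\mu$ and Hessian bounded by $H/\mu$. Taking the infimum over $u$ shows that $V$ is Lipschitz and that $V-H|x|^2/(2\mu)$ is concave. A function that is both semiconvex and semiconcave has a Lipschitz gradient. Finally, $V$ inherits the $\mathfrak G$-invariance of $f$, so $DV$ is symmetric. This proves (ii). \qed

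\end{document}
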